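# The cost of distributing quantum matrix algorithms among many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the rows of a matrix are split among $k$ players. A quantum-inspired classical algorithm with $T$ queries can be simulated with about $k+T$ bits of communication, whereas the known simulation of a quantum algorithm uses about $kT$ qubits. We ask whether this factor of $k$ is necessary. For general query algorithms it is: we prove a lower bound of $\widetilde\Omega(kT)$, even for adaptive protocols with shared entanglement. For linear regression and recommendation systems it is not. Let $\kappa_1\ge\dots\ge\kappa_k$ bound the norms of the players' blocks, in units of the smallest relevant singular value. At constant accuracy, consistent linear regression and gapped recommendation systems both have quantum communication complexity
$$\widetilde\Theta\Big(1+\sum_{j\ge2}\min(\kappa_j,\kappa_j^2)\Big).$$
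In particular, the worst-case overhead for these problems is $\sqrt k$.

## 1 Introduction

Quantum-inspired classical algorithms, introduced by Tang [1], access a matrix by querying entries and by sampling according to squared norms. Mande and Shao [2] proved lower bounds for these algorithms by simulating them in the coordinator model of communication. If each of $k$ players holds some rows, then $T$ samples and queries cost $\widetilde O(k+T)$ bits. The quartic gap between quantum and quantum-inspired algorithms, which their work left open, has since been shown to be tight [3].

This paper concerns a different point in [2]. Quantum algorithms can also be simulated by protocols, following Buhrman, Cleve and Wigderson [4]. However, a quantum query addresses all rows in superposition, while a message goes to one definite player. The simulation therefore passes the query register to every player in turn and costs $\widetilde O(kT)$. For this reason the quantum part of [2] uses only two players. We ask:

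> Must a quantum algorithm pay a factor of $k$ when its input is split among $k$ players? If so, must the matrix problems of [2] pay it too?

Two earlier results are closest. Le Gall and Suruga [5] proved that $k$-party Set-Disjointness on $n$-bit strings needs $\Omega(k\sqrt n)$ qubits for *oblivious* protocols, whose communication pattern is fixed in advance. The query complexity is $\Theta(\sqrt{kn})$, so this gives an overhead of $\sqrt k$ for such protocols. Montanaro and Shao [6] studied linear regression with $k$ players. For consistent systems of condition number $\kappa$, they gave the bounds $\widetilde O(k^{1.5}\kappa)$ and $\Omega(k\kappa)$. Their protocol contacts every player for each use of a block-encoding.

The question does not arise in the quantum routing model (see [7]), where the recipient of a message can be in superposition.

### 1.1 Main results

Our first result is that the factor of $k$ is necessary in general. Some decision problems with $T$ quantum queries need $\Omega(kT/\log^3(kT))$ qubits of communication, even when $T$ is much larger than $k$ (Proposition 9). This holds although the coordinator may choose whom to contact from its measurement outcomes.

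Our second result determines the complexity of two of the problems in [2]. Let player $j$ hold the block $A_j$, and let $\sigma$ be the smallest relevant singular value of the whole matrix. Suppose that $\|A_j\|\le\kappa_j\sigma$, where $\kappa_1\ge\dots\ge\kappa_k$. Define
$$h(u)=\min(u,u^2),\qquad S=\sum_{j=2}^k h(\kappa_j).$$
The block-encoding used in [2, 6] must be called about $T=(\sum_j\kappa_j^2)^{1/2}$ times, for a cost of $\widetilde O(kT)$. We show that the true cost is $\widetilde\Theta(1+S)$, for every choice of the $\kappa_j$. Thus each player pays only for the norm of its own block.

| Problem | Earlier upper bound | This paper | Propositions |
|---|---|---|---|
| Arbitrary $T$-query algorithm | $\widetilde O(kT)$ [2] | $\widetilde\Omega(kT)$ | 9 |
| Consistent linear regression | $\widetilde O(kT)$ [6] | $\widetilde\Theta(1+S)$ | 4, 10 |
| Gapped recommendation systems | $\widetilde O(kT)$, by the method of [6] | $\widetilde\Theta(1+S)$ | 5, 10 |

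*Table 1: Quantum communication with $k$ players at constant accuracy. The problems are stated in Section 4.*

We always have $S\le\min(T^2,\sqrt k\,T)$, and this is tight up to a factor of two when the $\kappa_j$ are equal. For consistent regression we obtain the bound $\widetilde O(k\kappa)$, which closes the gap in [6]. We also obtain $\widetilde O(k+\sqrt k\,\kappa_F)$, where $\kappa_F=\|A\|_F/\sigma$. The upper bound extends to inconsistent systems with a factor depending on the residual. We do not claim that this factor, or the dependence on the accuracy, is optimal.

### 1.2 Summary of main ideas

Our protocol does not simulate queries one at a time. We imagine that the coordinator holds the entire history of the algorithm with a small amplitude. It visits player $j$ at a rate $K_j$, and each visit performs a $1/K_j$ fraction of that player's contribution to the whole computation.

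At any moment some players are ahead of schedule and others are behind. If the visits have independent random offsets, these imbalances add in quadrature. For a row partition, the inequality
$$\sum_j \frac{(A_j^{\mathsf T}A_j)^2}{\|A_j\|^2}\preceq A^{\mathsf T}A$$
then shows that $K_j\approx h(\kappa_j)$ suffices.

The description of algorithms by Gram matrices is due to Barnum, Saks and Szegedy [8]. The use of a small auxiliary vector that need not be prepared is due to Belovs and Yolcu [9]; see also [10]. We add the random schedule and a way to store its imbalance, based on the Rademacher–Menshov dyadic decomposition. Rates proportional to $\|A_j\|$ also occur in accelerated coordinate descent [11], and the rates $\|A_j\|^2$ are those of squared-norm sampling.

For the lower bounds, we use a chain of pointers, each of which is secret-shared among the players. The coordinator chooses whom to contact classically. We show that it must therefore contact about half of the players for every pointer. A quantum query algorithm can recover a suitably shared pointer with polylogarithmically many queries.

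The proof uses local transitions as in [12], and a multi-player form of the quantum cut-and-paste argument [13, 14]. Superposition attacks on secret sharing were studied in [15].

### 1.3 Outline of the paper

Section 2 fixes the model. Section 3 proves the simulation theorem, and Section 4 applies it to matrix problems. Section 5 proves the lower bounds. Section 6 lists some open problems.

## 2 Preliminaries

### 2.1 The quantum coordinator model

There are $k\ge2$ players and a coordinator. Local computation is free, and all registers are finite-dimensional. In an *exchange*, the coordinator performs a measurement that determines a player and the message lengths. It sends that player a quantum message and receives a reply. The cost is the total number of qubits sent. The coordinator produces the output, and error in an output state is measured in trace distance.

Our lower bounds allow arbitrary prior entanglement and count only the replies. Our protocols use no prior entanglement. We bound their expected cost, which gives a worst-case bound at constant accuracy by Markov's inequality. The notation $\widetilde O,\widetilde\Omega$ hides factors polylogarithmic in the dimensions and the stated parameters.

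### 2.2 Algorithms that call a Cayley transform

For a Hermitian matrix $H$, let
$$\operatorname{Cay}(H)=(I-iH)(I+iH)^{-1}.$$
This matrix is unitary. An *algorithm with $T$ calls to $\operatorname{Cay}(H)$* starts from a unit vector $\psi_0$ and computes
$$\psi_t=U_t\operatorname{Cay}(Z\otimes H)\,\psi_{t-1},\qquad t=1,\dots,T. \tag{1}$$
The unitaries $U_t$ do not depend on $H$. The matrix $Z$ acts on the workspace and is diagonal with entries in $\{0,\pm1\}$, so controlled and inverse calls are included.

### 2.3 Some facts from quantum information

Write $\mathrm F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$, and measure information in nats. We use three standard facts.

* **(F1)** Let $\alpha,\beta$ be vectors on registers $\mathsf{PO}$, not necessarily normalised, with reduced operators $\alpha_{\mathsf O},\beta_{\mathsf O}$. The maximum of $\operatorname{Re}\langle\alpha,V\beta\rangle$ over unitaries $V$ on $\mathsf P$ is $\mathrm F(\alpha_{\mathsf O},\beta_{\mathsf O})$. This is Uhlmann's theorem.
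* **(F2)** For states, $2-2\mathrm F(\rho,\rho')\le-2\ln \mathrm F(\rho,\rho')\le \mathrm D(\rho\|\rho')$, where $\mathrm D$ is the relative entropy [16].
* **(F3)** If $X=(X_1,\dots,X_N)$ has independent classical components, then $\sum_p I(X_p:\mathsf O)\le I(X:\mathsf O)$. Operations on $\mathsf O$ do not increase $I(X:\mathsf O)$, and adding one qubit to $\mathsf O$ increases it by at most $2$ (see [17]).

## 3 The simulation

The following theorem allows each player to be contacted at its own rate.

**Theorem 1.** *Suppose that player $j$ holds a Hermitian $n\times n$ matrix $H_j$, and let $H=\sum_jH_j$. Suppose that public numbers $v_j>0$ satisfy*
$$\sum_{j=1}^k H_j^2/v_j^2\preceq I+H^2. \tag{2}$$
*Let $\varepsilon\in(0,1)$. For any algorithm (1), a coordinator holding $\psi_0$ can prepare $\psi_T$ with error $\varepsilon$. The expected number of exchanges with player $j$ is*
$$O\big(h(\Lambda Tv_j/\varepsilon^2)\big),\qquad \Lambda=c\log^2\big(2k+T\max_jv_j/\varepsilon\big),$$
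*where $c$ is an absolute constant. Each exchange uses $O(\log 2n)$ qubits.*

We first describe the schedule. Let $K_1,\dots,K_k$ be powers of two, possibly smaller than $1$. Choose independent uniform offsets $\theta_j\in(0,1)$. Player $j$ is visited at the times $s\in(0,1)$ for which $K_js-\theta_j$ is an integer. Almost surely, no two visits coincide.

Let $N_j(s)$ count the visits to player $j$ up to and including time $s$, so that $\mathbb E N_j(s)=K_js$. For vectors $y=(y_1,\dots,y_k)$ in a Hilbert space, define the imbalance
$$F(s)=\sum_j\big(N_j(s)-K_js\big)y_j .$$
Below, a *form* means a Hermitian quadratic form.

**Lemma 2.** *Let $L$ be the number of distinct values of $\max(1,K_j)$. There is a form $Q$, depending only on the schedule, such that $\|F(s)\|^2\le Q(y)$ for all $y$ and all $s\in[0,1]$. For each fixed $y$,*
$$\mathbb E\,Q(y)=O(L\log^2 2k)\sum_j\min(1,K_j)\|y_j\|^2 .$$

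*Proof.* Group the players by the value of $\max(1,K_j)$. By Cauchy–Schwarz, it suffices to construct a form for each group and take $L$ times their sum.

In a group with $K_j=P>1$, the imbalance has period $1/P$. After rescaling time, the imbalance of every group therefore has the shape
$$F(s)=\sum_j\big(\mathbf 1[\theta_j\le\pi_js]-\pi_js\big)y_j,\qquad s\in[0,1],$$
where $\pi_j=\min(1,K_j)$. Put $V=\sum_j\pi_j\|y_j\|^2$ and $d=\lceil\log_2k\rceil$.

Consider the dyadic intervals of length at least $2^{-d}$, and call the shortest ones leaves. Let $F_I$ be the increment of $F$ on $I$. It is a sum of independent mean-zero terms, so $\mathbb E\|F_I\|^2\le|I|V$. If $s_0$ is a multiple of $2^{-d}$, then $(0,s_0]$ is a disjoint union of at most $d+1$ of these intervals. Hence
$$\|F(s_0)\|^2\le Q_1:=(d+1)\sum_I\|F_I\|^2,\qquad \mathbb EQ_1\le(d+1)^2V.$$

Now let $s$ lie in a leaf $I$ with left endpoint $s_0$, and let $J_I$ be the set of players visited in $I$. For some $J\subseteq J_I$,
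$$F(s)-F(s_0)=\sum_{j\in J}y_j-(s-s_0)\sum_j\pi_jy_j .$$
The squared norm of the first term is at most
$$Q_2:=\sum_{\text{leaves }I}|J_I|\sum_{j\in J_I}\|y_j\|^2 ,$$
and independence gives $\mathbb EQ_2\le(1+k2^{-d})V\le2V$. The squared norm of the second term is at most $4^{-d}kV\le V$. The form $3(Q_1+Q_2+V)$ has the required properties. ∎

*Proof of Theorem 1.* Let $u_j$ be the smallest power of two that is at least $\Lambda Tv_j/\varepsilon^2$. We use the schedule above with $K_j=h(u_j)$. This gives the stated number of visits, and
$$\min(1,K_j)/K_j^2=1/u_j^2. \tag{3}$$

*Histories.* Let $\mathcal K$ be the direct sum of $T$ copies of the algorithm's state space. We write $x^{(t)}$ for the components of $x\in\mathcal K$. Let $\mathcal S$ be the linear space of tuples $(x,g_1,\dots,g_k)\in\mathcal K^{k+1}$ such that $g=\sum_jg_j$ satisfies
$$x^{(t+1)}+g^{(t+1)}=U_t\big(x^{(t)}-g^{(t)}\big),\qquad 1\le t<T.$$
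The space $\mathcal S$ does not depend on the input. On it, define the linear maps
$$\xi=x^{(1)}+g^{(1)},\qquad \tau=U_T\big(x^{(T)}-g^{(T)}\big).$$
Telescoping gives the following identity on all of $\mathcal S$:
$$\|\xi\|^2-\|\tau\|^2=\|x+g\|^2-\|x-g\|^2=4\operatorname{Re}\langle x,g\rangle. \tag{4}$$

The input determines one element of $\mathcal S$, which we call the *true history*:
$$x^{(t)}=(I+iZ\otimes H)^{-1}\psi_{t-1},\qquad g_j^{(t)}=i(Z\otimes H_j)x^{(t)}.$$
For this element, $\xi=\psi_0$, $\tau=\psi_T$ and $\|x\|^2+\|g\|^2=T$. By (2) and $Z^2\preceq I$, it satisfies
$$\|x\|^2\le T,\qquad \sum_j\|g_j\|^2/v_j^2\le T. \tag{5}$$

*A family of forms.* Put $y_j=g_j/K_j$ and $a^2=\varepsilon^2/(48T)$. With $F$ and $Q$ from Lemma 2, define forms on $\mathcal S$ by
$$R_s=4a^2\|x\|^2+10Q/a^2-4\operatorname{Re}\langle x,F(s)\rangle,$$
$$E_s=(1-s)\|\xi\|^2+s\|\tau\|^2+R_s .$$
Since $4|\langle x,F(s)\rangle|\le2a^2\|x\|^2+2Q/a^2$, we have
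$$2a^2\|x\|^2+8Q/a^2\le R_s\le6a^2\|x\|^2+12Q/a^2. \tag{6}$$
By (4),
$$E_s=E_0-4\sum_jN_j(s)\operatorname{Re}\langle x,y_j\rangle .$$
So $E_s$ is constant between visits. At a visit to player $j$, it changes from $E_{s^-}$ to
$$E_s=E_{s^-}-\|ax+y_j/a\|^2+\|ax-y_j/a\|^2. \tag{7}$$
At that visit $y_j=F(s)-F(s^-)$, so $\|y_j\|^2\le4Q$. By (6), the form $E_{s^-}-\|ax+y_j/a\|^2$ is therefore positive semidefinite on $\mathcal S$.

*The protocol.* Say that a linear map $\Phi$ from $\mathcal S$ to the coordinator's space *realises* a form $E$ if $\|\Phi\zeta\|^2=E(\zeta)$ for all $\zeta\in\mathcal S$. In a sufficiently large space, every positive semidefinite form has a realisation. By polarisation, any two realisations of the same form differ by a unitary. All our forms are independent of the input, so the coordinator can apply these unitaries alone.

Start with the realisation $\xi\oplus\Psi_0$ of $E_0$, where $\Psi_0$ realises $R_0$. Before a visit to player $j$, the coordinator rotates to a realisation of $E_{s^-}$ of the shape
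$$(ax+y_j/a)\oplus\Psi .$$
This is possible by the positivity just proved. Player $j$ then applies $\operatorname{Cay}\big(Z\otimes H_j/(a^2K_j)\big)$ to each of the $T$ components of the first summand. For this it needs only the $n$-dimensional register and two control qubits, which select the identity, its own Cayley transform, or the inverse. The coordinator computes these controls and uncomputes them afterwards.

On the true history, the player's operation sends $ax+y_j/a$ to $ax-y_j/a$. By (7), the map $(ax-y_j/a)\oplus\Psi$ realises $E_s$, so the construction can continue. After the last visit, the coordinator rotates to $\tau\oplus\Psi_1$, where $\Psi_1$ realises $R_1$.

*The error.* For each schedule, the protocol is a unitary that maps $\psi_0\oplus w_0$ to $\psi_T\oplus w_1$. Here $\|w_0\|^2$ and $\|w_1\|^2$ are the values of $R_0$ and $R_1$ on the true history. Lemma 2, (3) and (5) give
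$$\mathbb EQ=O(L\log^2 2k)\,\frac{\varepsilon^4}{\Lambda^2T},\qquad L=O\big(\log(2+\max_ju_j)\big).$$
For large enough $c$, (6) now gives $\mathbb E\|w_0\|^2,\ \mathbb E\|w_1\|^2\le\varepsilon^2/4$.

We run the protocol on $\psi_0\oplus0$. The output is within $\|w_0\|+\|w_1\|$ of $\psi_T\oplus0$, and this quantity has expectation at most $\varepsilon$. ∎

**Remark 3.** The exchanges with any one player can be made free. That player runs the coordinator's part, the coordinator relays its messages, and the output is returned at the end. This doubles the cost of the other exchanges.

## 4 Upper bounds for matrix problems

Player $j$ holds a real matrix $A_j$ with $n$ columns, and $A$ is obtained by stacking these blocks. The numbers $\sigma>0$ and $\kappa_1\ge\dots\ge\kappa_k>0$ are public, and $\|A_j\|\le\kappa_j\sigma$. If the norms are not known in advance, the players can announce suitable bounds with $\widetilde O(k)$ bits.

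**Problem (Linear regression).** *Player $j$ also holds the part $b_j$ of a vector $b$ that corresponds to its rows. The nonzero singular values of $A$ are at least $\sigma$. Prepare the normalised state of $x_*=A^+b$ with error $\varepsilon$.*

We assume public bounds $0<\nu_-\le\|x_*\|\le\nu_+$, whose ratio enters only polylogarithmically. We also assume a public number $\chi\ge1$ such that
$$\|b-Ax_*\|\le\chi\sigma\|x_*\|.$$
For a consistent system we can take $\chi=1$. In that case, the protocol of [6] costs $\widetilde O\big(k(\sum_j\kappa_j^2)^{1/2}\big)$.

**Proposition 4.** *Linear regression can be solved with $\widetilde O\big(1+\sum_{j\ge2}h(\chi\kappa_j/\varepsilon^2)\big)$ qubits of communication.*

*Proof.* Rescale $A$ and $b$ so that $\sigma=1$. As in Dalzell's solver [18], we place the solution in the kernel of an augmented matrix. For $\nu\ge\|x_*\|$, let
$$B_j=A_j^{\mathsf T}\begin{pmatrix}A_j&-b_j/\nu\end{pmatrix},\qquad H_j=\begin{pmatrix}0&B_j^{\mathsf T}\\B_j&0\end{pmatrix},$$
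and put $B=\sum_jB_j$ and $H=\sum_jH_j$.

We first check (2). Write $r=b-Ax_*$, so that $A^{\mathsf T}r=0$. Since $\sigma=1$, we have $\|Aw\|\le\|A^{\mathsf T}Aw\|$ for every $w$. Given $z=(y,s)\in\mathbb R^n\oplus\mathbb R$, put $y'=y-sx_*/\nu$. Then $Bz=A^{\mathsf T}Ay'$, and
$$\sum_j\frac{\|B_jz\|^2}{\kappa_j^2}\le\|Ay-sb/\nu\|^2=\|Ay'\|^2+\frac{s^2\|r\|^2}{\nu^2}\le\|Bz\|^2+\chi^2\|z\|^2 .$$
For $w\in\mathbb R^n$, substituting $b_j=A_jx_*+r_j$ gives
$$\|B_j^{\mathsf T}w\|^2=\|A_j^{\mathsf T}A_jw\|^2+\frac{\langle b_j,A_jw\rangle^2}{\nu^2}\le3\kappa_j^2\|A_jw\|^2+\frac{2\kappa_j^2\|r_j\|^2\|w\|^2}{\nu^2}.$$
As $\|Aw\|\le\|A^{\mathsf T}Aw\|\le\|B^{\mathsf T}w\|$, it follows that
$$\sum_j\frac{\|B_j^{\mathsf T}w\|^2}{\kappa_j^2}\le3\|B^{\mathsf T}w\|^2+2\chi^2\|w\|^2 .$$
Thus (2) holds with $v_j=2\chi\kappa_j$.

The matrix $BB^{\mathsf T}$ dominates $(A^{\mathsf T}A)^2$ and has the same range. Hence the nonzero eigenvalues of $H$ have absolute value at least $1$. A Hadamard test on $\operatorname{Cay}(H)$ with outcome $+$ applies
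$$\tfrac12\big(I+\operatorname{Cay}(H)\big)=(I+iH)^{-1}.$$
So $T$ such outcomes apply the projector onto $\ker H$, up to error $2^{-T/2}$.

The kernel of $B$ is the orthogonal sum of $\ker A\oplus0$ and the line through $(x_*,\nu)$. Start from $e_{n+1}$ in the first block, and perform the tests. Then measure whether the state lies in the first $n$ coordinates. Up to the projection error, this produces the state of $x_*$ with probability
$$\frac{\nu^2\|x_*\|^2}{(\nu^2+\|x_*\|^2)^2}.$$
This probability is at least $4/25$ for $\|x_*\|\le\nu\le2\|x_*\|$. It decreases in $\nu$, and equals $16/289$ at $\nu=4\|x_*\|$.

Simulate each run by Theorem 1 and Remark 3, with $T=O(\log(2/\varepsilon))$ and total error a small constant times $\varepsilon$. Try $\nu=\nu_+,\nu_+/2,\dots$, going no lower than $\nu_-$. For each value, estimate the success probability to within $0.02$ using logarithmically many runs. Stop when the estimate exceeds $0.1$.

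Except with probability $\varepsilon/4$, we stop with $\|x_*\|\le\nu\le4\|x_*\|$. A further $O(\log(2/\varepsilon))$ runs then give the required state. ∎

Let $A_{\ge\sigma}$ denote $A$ with its singular values below $\sigma$ set to zero.

**Problem (Gapped recommendation systems).** *A row index $i$ and its owner are public. The matrix $A$ has no singular value in $(\sigma/2,\sigma)$. Row $i$ of $A_{\ge\sigma}$ is nonzero and has at least half the norm of row $i$ of $A$. Prepare the normalised state of row $i$ of $A_{\ge\sigma}$ with error $\varepsilon$.*

Measuring this state gives the sample required in [2, 19].

**Proposition 5.** *This problem can be solved with $\widetilde O\big(1+\sum_{j\ge2}h(\kappa_j/\varepsilon^2)\big)$ qubits of communication.*

*Proof.* Let $H_j=A_j^{\mathsf T}A_j/\sigma^2$. Then $H_j^2\preceq\kappa_j^2H_j$, so
$$\sum_jH_j^2/\kappa_j^2\preceq H\preceq I+H^2 .$$
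The eigenvalues of $H$ lie in $[0,1/4]\cup[1,\infty)$. The Cayley transform maps these two sets to arcs at a constant distance from each other.

Phase estimation, followed by uncomputation, therefore measures the projector onto the second set using $O(\log(2/\varepsilon))$ calls. The owner of row $i$ supplies the state of that row. The exact measurement produces the required state with probability at least $1/4$. Simulate it by Theorem 1 and Remark 3, with error a small constant times $\varepsilon$, and repeat $O(\log(2/\varepsilon))$ times. ∎

## 5 Lower bounds for quantum protocols

Both lower bounds follow from one theorem about chains of pointers. Throughout this section, $G=\{0,1\}^\ell$ and $N=2^\ell$.

### 5.1 Chains of shared pointers

**Definition 6.** A *$(q,\eta)$-sharing* is a joint distribution of a uniform secret $z\in G$ and finitely supported shares $s_1,\dots,s_k$ with the following property. Let $\omega$ be the output of any randomised classical algorithm that adaptively reads at most $q$ shares. Then $(\omega,z)$ is within total variation distance $\eta$ of $(\omega,z')$, where $z'$ is uniform and independent of $\omega$.

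Fix a sharing, and let $\mu_j$ be the marginal distribution of $s_j$. A *chain of length $m$* is the following random input.

* Draw independent copies $(z_t,s_{t,1},\dots,s_{t,k})$ of the sharing, for $t=1,\dots,m$.
* Put $p_{-1}=p_0=0$ and $p_t=p_{t-2}\oplus z_t$.
* For each $t$, player $j$ receives a table $X_{t,j}$ indexed by $G$. Its *planted* cell is $X_{t,j}(p_{t-1})=s_{t,j}$. All other cells are drawn independently from $\mu_j$.

**Theorem 7.** *Let $1\le q\le k$, $N\ge(100km)^5$ and $\eta\le(100km)^{-4}$. Consider a protocol in which the players send at most $qm$ qubits. Its output and $p_m$ are jointly within total variation distance $1/100$ of a pair in which $p_m$ is uniform and independent of the output.*

We use the following form of the cut-and-paste argument of [13, 14].

**Lemma 8.** *Start from a pure state on registers $\mathsf C,\mathsf P_1,\dots,\mathsf P_k$. At step $i$, one of two isometries $W_i,W_i'$ acts on $\mathsf C\mathsf P_{j_i}$. Let $\phi_i^J$ be the state after $i$ steps when exactly the players in $J$ use the primed isometries. Suppose that for each $i$ there is a unitary $U_i$ on $\mathsf P_{j_i}$ such that*
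$$\|\phi_i^{\{j_i\}}-U_i\phi_i^\emptyset\|\le\delta_i .$$
*Then the final states of $\mathsf C$ for $J=\emptyset$ and $J=[k]$ have trace distance at most $2\sum_i\delta_i$.*

*Proof.* Put $j=j_i$, and let $i'$ be the previous step of player $j$. If there is none, take $U_{i'}=I$ and $\delta_{i'}=0$. The steps between $i'$ and $i$ are the same for $J=\emptyset$ and $J=\{j\}$, and they commute with $U_{i'}$. Hence
$$\|W_i'U_{i'}\phi_{i-1}^\emptyset-U_i\phi_i^\emptyset\|\le\delta_{i'}+\delta_i .$$
Let $\mathbf U_i$ be the product of the most recent unitaries of all players. The factors belonging to other players commute with $W_i'$, so
$$\|W_i'\mathbf U_{i-1}\phi_{i-1}^\emptyset-\mathbf U_i\phi_i^\emptyset\|\le\delta_{i'}+\delta_i .$$
By induction, the final states satisfy $\|\phi^{[k]}-\mathbf U\phi^\emptyset\|\le2\sum_i\delta_i$. The unitary $\mathbf U$ does not act on $\mathsf C$. ∎

*Proof of Theorem 7.* We may assume that there are exactly $C=qm$ exchanges, each with a one-qubit reply. Longer replies can be split, and a message with no reply can be delayed until the next exchange with its recipient. Divide the exchanges into $m$ *epochs* of length $q$.

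Purify the protocol. In each exchange, every player copies the name of the contacted player into a *record*, which is afterwards used only as a control. Thus an exchange consists of $k$ steps of the kind in Lemma 8, one for each player. The coordinator's own operation is included in the first step.

Each table cell of player $j$ starts in the state $\sum_s\sqrt{\mu_j(s)}\,|s\rangle$ inside $\mathsf P_j$. The protocol uses the cells only as controls.

Let $D$ consist of all the planted secrets and shares, and let $D_{<t}$ be the part from layers before $t$. All states below are functions of $D$, and expectations of their norms are over $D$.

*The real process.* Each player first rotates its planted cells to the values specified by $D$. The protocol then runs, and its output has the correct joint distribution with $D$. On the initial state, planting a cell has the same effect as the operator
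$$\Pi_{t,j}=\mu_j(s_{t,j})^{-1/2}\,|s_{t,j}\rangle\langle s_{t,j}|\quad\text{on the cell }X_{t,j}(p_{t-1}).$$
These operators commute with the protocol. Write $\Pi_{>u,j}=\prod_{t>u}\Pi_{t,j}$.

Given $D_{<t}$, the share $s_{t,j}$ has distribution $\mu_j$, so $\mathbb E[\Pi_{t,j}^2\mid D_{<t}]=I$. Removing the factors from the last layer downwards gives
$$\mathbb E\|\Pi_{>u,j}w\|^2=\mathbb E\|w\|^2 \tag{8}$$
whenever the vector $w$ depends only on $D_{<u+1}$.

*The ideal process.* Here no cells are planted. Instead, at the start of epoch $t$, each player $j$ applies a unitary $V_{t,j}$ on $\mathsf P_j$. We require it to be *$t$-admissible*, which means two things:

* it depends only on $D_{<t}$ and $s_{t,j}$;
* it uses the record and the tables of layers after $t$ only as controls.

We construct these unitaries by induction, using the following claim. Put $\Delta^2=2C/N+2\eta$.

**Claim.** *Let $\phi$ be the ideal state after an exchange of epoch $t$, or the initial state if $t=0$. For every player $j$ and every $u>t$, there is a $u$-admissible unitary $V$ on $\mathsf P_j$ such that*
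$$\mathbb E\|(\Pi_{u,j}-V)\phi\|^2\le\Delta^2 .$$

For $t=0$ the cell is unentangled, and there is an exact choice of $V$. Suppose that $t\ge1$, and fix $D_{<t}$.

Obtain $\phi'$ from $\phi$ by undoing $V_{t,j'}$ for every player $j'$ not yet contacted in epoch $t$. These are local operations controlled on the record. Equivalently, $\phi'$ is produced by delaying each $V_{t,j'}$ until that player is first contacted in the epoch.

Measure the record and player $j$'s tables of layers after $u$. Let $\omega$ consist of the outcomes, together with the layer-$t$ shares of the players contacted in epoch $t$. The normalised state $\phi_\omega$ after this measurement depends only on $\omega$.

A classical algorithm can generate $\omega$ by reading at most $q$ shares of layer $t$. It computes the state vector, samples the contacted names one at a time, and reads a share when its owner is first named. At the end it samples the measured tables.

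Let $\Pi^{p,s}$ be the operator $\mu_j(s)^{-1/2}|s\rangle\langle s|$ on the cell $X_{u,j}(p)$, and define
$$e(\omega,p)=\sum_s\mu_j(s)\min_V\|(\Pi^{p,s}-V)\phi_\omega\|^2 .$$
Here $V$ ranges over unitaries on the unmeasured part of $\mathsf P_j$. Let $\mathsf O$ consist of all registers outside $\mathsf P_j$, and let $\rho_\omega$ be its state in $\phi_\omega$. Let $\rho_{\omega,p}$ be the joint state of $\mathsf O$ and the measured value of the cell $X_{u,j}(p)$. By (F1),
$$e(\omega,p)=2-2\mathrm F(\rho_{\omega,p},\mu_j\otimes\rho_\omega).$$
In particular, $0\le e\le2$.

So far the table $X_{u,j}$ has been used only as a control. It therefore behaves as a classical input with independent cells of distribution $\mu_j$. By (F2),
$$\mathbb E_\omega\, e(\omega,p)\le I(X_{u,j}(p):\omega\mathsf O).$$
This table is independent of $D$, of the later tables, and of the initial state of $\mathsf O$. At most $C$ qubits have left $\mathsf P_j$. Applying (F3) conditionally on $D$ and player $j$'s later tables gives $I(X_{u,j}:\omega\mathsf O)\le2C$. Hence
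$$\frac1N\sum_{p\in G}\mathbb E_\omega\, e(\omega,p)\le\frac{2C}N .$$

If $u>t+1$, the address $p_{u-1}$ is uniform and independent of $\omega$. If $u=t+1$, Definition 6 shows that this holds up to distance $\eta$. In both cases, $\mathbb E\,e(\omega,p_{u-1})\le\Delta^2$.

The share $s_{u,j}$ has distribution $\mu_j$ independently of $D_{<u}$ and $\omega$. We can thus combine the minimisers into one unitary, controlled on the measured registers, which proves the bound for $\phi'$. To pass to $\phi$, conjugate it by $V_{t,j}$ on the branches where $V_{t,j}$ was undone. Since $V_{t,j}$ commutes with $\Pi_{u,j}$, the error is unchanged, and the result is $u$-admissible. This proves the claim.

We define $V_{t+1,j}$ by applying the claim at the end of epoch $t$, with $u=t+1$.

*Making one player real.* Fix a player $j$ and the end of an exchange in epoch $t$. Let $\phi$ be the ideal state. Let $\phi^{\{j\}}$ be the state when player $j$ is real and all other players are ideal.

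For $0\le u\le t$, consider the hybrid in which the other players are ideal and player $j$ applies only $V_{1,j},\dots,V_{u,j}$, together with $\Pi_{>u,j}$. The last operator commutes with every other operation in this hybrid. Hybrid $0$ gives $\phi^{\{j\}}$, and hybrid $t$ gives $\Pi_{>t,j}\phi$.

Hybrids $u-1$ and $u$ differ by an isometry applied to
$$\Pi_{>u,j}(\Pi_{u,j}-V_{u,j})\phi_{(u)},$$
where $\phi_{(u)}$ is the ideal state at the end of epoch $u-1$. By (8) and the claim, this difference has expected norm at most $\Delta$.

For $u>t$, let $V'_u$ be the unitary supplied by the claim for $\phi$. It commutes with $\Pi_{>u,j}$, so (8) also gives
$$\mathbb E\|\Pi_{>u-1,j}\phi-V_u'\Pi_{>u,j}\phi\|\le\Delta .$$
Adding the $m$ errors, we obtain
$$\mathbb E\|\phi^{\{j\}}-V'_{t+1}\cdots V'_m\phi\|\le m\Delta. \tag{9}$$

*Making all players real.* The distance $\min_U\|\phi^{\{j\}}-U\phi\|$, over unitaries on $\mathsf P_j$, is initially zero. It is unchanged by the steps of other players and by local unitaries of player $j$. Hence (9) bounds its expectation after every step.

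There are $k(C+m+1)\le3kC$ steps, including the planting and the unitaries $V_{t,j}$. Apply Lemma 8 for each value of $D$. The joint distributions of $D$ and the output in the real and ideal processes differ by at most
$$6kCm\Delta\le6(km)^2\sqrt{2km/N+2\eta}<1/1000 .$$

Finally, given $D_{<m}$, the ideal output can be generated classically by reading at most $q$ shares of layer $m$, as in the proof of the claim. It is therefore independent of $p_m$ up to distance $\eta$. ∎

### 5.2 Applications: Query algorithms and matrix problems

We first show that the general $\widetilde O(kT)$ simulation is optimal up to logarithmic factors.

**Proposition 9.** *For all $k\ge2$ and $m\ge1$, there is a promise decision problem on $0/1$ matrices with $k$ rows and $\operatorname{poly}(km)$ columns that can be solved with $T=O(m\log^3(2km))$ quantum queries. If each player holds one row, every protocol with error $1/3$ uses more than $\lfloor k/2\rfloor m$ qubits.*

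*Proof.* Put $q=\lfloor k/2\rfloor$, and let $N$ be the smallest power of two that is at least $(100km)^6$.

Fix public tuples $J(w)\in[k]^\ell$, for $w\in G$, with the following property: any set of $q$ players contains all entries of $J(w)$ for fewer than $2k$ values of $w$. Such tuples exist. A random tuple lies in a given set with probability at most $1/N$, so the failure probability is at most
$$2^k\binom N{2k}N^{-2k}\le\frac{2^k}{(2k)!}<1 .$$

To share $z$, choose $f:G\to\{0,1\}^{3\ell}$ uniformly subject to $f(w)=f(w\oplus z)$ for all $w$. Independently for each $w$, split $f(w)$ into $\ell$ uniformly random pieces whose XOR is $f(w)$. Give the $a$-th piece to player $J(w)_a$.

The pieces of $f(w)$ are independent and uniform until the last one is read. A reader of $q$ shares can therefore be simulated with fewer than $2k$ classical queries to $f$. Couple its answers with those of a uniformly random function independent of $z$. The two executions agree unless two distinct queried points differ by $z$, which has probability at most $2k^2/N$. Thus we have a $(q,4k^2/N)$-sharing, and Theorem 7 applies.

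Write each player's tables as one row. The problem is to output the first bit of $p_m$. The promise is that each function reached along the chain is constant on the cosets of some subgroup $\{0,z_t\}$, and takes distinct values on distinct cosets. A random chain violates this promise with probability at most $m/N$.

Simon's algorithm [20] finds $z_t$ with error $1/(10m)$ using $O(\ell)$ evaluations of $f$. One evaluation takes $3\ell^2$ bit queries. Following the chain thus takes $O(m\ell^3)$ queries.

A correct protocol succeeds on a random chain with probability at least $2/3-m/N$. By Theorem 7, a protocol with at most $qm$ qubits succeeds with probability at most $0.51$. ∎

Finally, we match Propositions 4 and 5 for every choice of the norm bounds.

**Proposition 10.** *There is a constant $c>0$ such that, for all $\kappa_1\ge\dots\ge\kappa_k>0$, consistent linear regression and gapped recommendation systems with error $1/10$ each require at least*
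$$\frac{cS}{\log^3\big(2k(1+\kappa_2)\big)}-1$$
*qubits of communication. The hard matrices have dimensions polynomial in $k(1+\kappa_2)$. The bound holds even if only one sample from the output state is required.*

*Proof.* We first treat $k'\ge2$ players with equal norm bounds. Fix $m\ge1$, put $q=\lfloor k'/2\rfloor$, and let $N$ be the smallest power of two that is at least $(100k'm)^5$. Let
$$r=2+\lceil4\log_2(100k'm)\rceil,\qquad M=mr .$$

*The sharing.* Split $z$ into uniformly random pieces $y_1,\dots,y_r\in G$ whose XOR is $z$. Player 1 receives pieces $1$ and $r$. Each other piece goes to an independent uniform player. A share consists of the player's numbered pieces and a uniform tag $\lambda\in\{0,1\}^{3\ell}$, which is common to all shares.

After any sequence of reads, the holders of the missing middle pieces are independent and uniform among the unread players. A reader of $q$ shares therefore finds all pieces with probability at most $2^{2-r}$. If it misses a piece, then $z$ is uniform given its view. This is a $(q,2^{2-r})$-sharing, so Theorem 7 applies.

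*The graph.* From a chain we build a layered graph. It has boundary vertices $(t;p,y)$ for $0\le t\le m$, and inner vertices $(t,a,\lambda;p,y)$ for $1\le t\le m$ and $1\le a<r$. Here $p,y\in G$ and $\lambda$ is a tag. We use the conventions
$$(t,0,\lambda;p,y)=(t-1;p,y),\qquad (t,r,\lambda;p,y)=(t;y,p).$$
If the cell $X_{t,j}(p)$ has tag $\lambda$ and contains a piece $y_a$, then player $j$ holds the edges
$$(t,a-1,\lambda;p,y)\ \sim\ (t,a,\lambda;p,y\oplus y_a),\qquad y\in G .$$

The edges of each level $(t,a)$ form a matching, except with probability at most $mk'^2/N^2<1/1000$ over the whole input. Indeed, for $a\in\{1,r\}$ only player 1 contributes. At a planted address, each piece has one holder. At every other address, the players' tags are distinct except with the stated total probability.

Assume that all levels are matchings. The graph is then a disjoint union of paths. The path starting at $(0;0,0)$ passes through $(t;p_t,p_{t-1})$ for every $t$.

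Attach a path of $M$ new vertices, called the *head*, before $(0;0,0)$. Attach a path of $M$ new vertices after every vertex $(m;p,y)$. Player 1 holds all these new edges. Every component now has at most $3M+1$ vertices. The component $P$ containing the head has exactly $3M+1$ vertices, and each of its last $M+1$ vertices determines $p_m$.

Let $E$ be the signed edge-vertex incidence matrix, and put $\sigma=1/(3M+1)$. For a path on $d$ vertices, adding a row that selects its first vertex gives a square bidiagonal matrix. Its inverse has entries in $\{0,\pm1\}$, and hence norm at most $d$. So the nonzero singular values are at least $1/d$, with or without the added row. In both cases the norm is at most $2$.

*Linear regression.* Use the equations $Ex=0$, and give player 1 the additional equation that $x$ equals $1$ at the first vertex of the head. This system is consistent, and its nonzero singular values are at least $\sigma$. Its minimum-norm solution is the indicator vector $\mathbf 1_P$. A sample reveals $p_m$ with probability at least $1/3$.

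*Recommendation systems.* Let $u$ be the indicator vector of the head. Add to $E$ the row $\beta u^{\mathsf T}$, held by player 1, and ask for this row. Choose $\beta>0$ so that $\beta^2M$ is a sufficiently small constant times $\sigma^2$.

By Weyl's inequality, every singular value is either at least $\sigma$ or at most $\beta\sqrt M\le\sigma/2$. By the Davis–Kahan theorem, the projector onto the right singular vectors of the first kind is within $O(\beta^2M/\sigma^2)\le1/1000$ of the projector onto $(\ker E)^\perp$. The latter projector maps $u$ to
$$u-\frac M{3M+1}\mathbf 1_P .$$
This vector has squared norm at least $\frac23\|u\|^2$, so the promise holds. The fraction of its squared norm on the last $M+1$ vertices of $P$ is
$$\frac{M(M+1)}{(3M+1)(2M+1)}\ge\frac16 .$$

In either problem, a protocol with error $1/10$ therefore finds $p_m$ with probability greater than $1/20$. With at most $qm$ qubits, Theorem 7 bounds this probability by $1/N+1/100$. We conclude that more than $\lfloor k'/2\rfloor m$ qubits are needed, on instances with
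$$\|A_j\|/\sigma=O\big(m\log(2k'm)\big). \tag{10}$$

*Arbitrary norm bounds.* Since $\sum_{j=2}^k1/j\le\ln k$, there is an index $i\ge2$ with $i\,h(\kappa_i)\ge S/\ln k$. We use only the first $i$ players and give the others zero rows.

Choose $\Gamma=O\big(\log(2k(1+\kappa_2))\big)$, with $\Gamma\ge1$, so that the ratio in (10) is at most $\Gamma m$ whenever $k'\le k$ and $m\le1+\kappa_2$.

If $\kappa_i\ge\Gamma$, take $k'=i$ and $m=\lfloor\kappa_i/\Gamma\rfloor$. The lower bound is $\Omega(i\kappa_i/\Gamma)$.

Otherwise take $m=1$, $g=\lceil\Gamma/\kappa_i\rceil$ and $k'=\lfloor i/g^2\rfloor$. Replace each of the $k'$ players by $g^2$ copies, each holding that player's rows and right-hand sides divided by $g$. This respects the norm bounds. It preserves $A^{\mathsf T}A$, $A^{\mathsf T}b$ and the required output state. An original player can simulate all of its copies, so the lower bound is at least
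$$\lfloor k'/2\rfloor\ge\frac{i\kappa_i^2}{8\Gamma^2}-1 .$$
This last bound also holds trivially when $k'<2$.

Both cases give $\Omega(i\,h(\kappa_i)/\Gamma^2)-1$, which proves the proposition. ∎

## 6 Conclusions and open problems

The difference between the classical cost $k+T$ and the quantum cost $kT$ is unavoidable for general query algorithms. For consistent linear regression and gapped recommendation systems, the cost instead splits into one term for each player, and the worst-case overhead is $\sqrt k$. We leave three questions open.

1. Our protocols depend polynomially on $1/\varepsilon$. Can the bound $\widetilde O(1+S)$ be achieved with polylogarithmic dependence on the accuracy, and with efficient local computation?
2. Proposition 9 concerns a promise problem. What is the largest possible overhead for a total function?
3. Proposition 10 is tight in terms of the operator norms of the blocks. What is the complexity in terms of $k$ and $\kappa_F$ alone, and how does it depend on the residual of an inconsistent system?
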